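# A Rectangle Criterion for Approximating Min-Sum Labeling with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some minimization problems that are hard to approximate in general have approximation schemes when every pair of objects carries a cost, or when the costs are scaled by a metric. We trace this behavior to a condition on the $2\times2$ subtables, or *rectangles*, of the cost functions.

Fix a finite set of labels and a finite family $\Gamma$ of nonnegative cost tables of arity $r$. An instance puts a weighted table from $\Gamma$ on every $r$-subset of the vertices, and an arbitrary nonnegative penalty on every vertex–label pair. The goal is a labeling of minimum total cost.

We give deterministic polynomial-time approximation schemes in two settings. The first has unit weights and any fixed arity, and requires that no table vanish on a rectangle. The second has metric weights and arity two, and requires that wherever one table vanishes on a rectangle, all tables be additive on it.

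For families closed under permuting the labels of an argument, these conditions are also necessary unless P = NP, with the trivial exception of sums of unary functions. The hardness proofs use penalties. Consequences include approximation schemes for Min-2-SAT and Min-NAE-3-SAT on complete instances, and for metric min-sum clustering with a fixed number of clusters and arbitrary penalties.

**Keywords:** Min sum clustering; penalties; constraint satisfaction; approximation scheme; dichotomy

## 1 Introduction

### 1.1 Labeling with penalties

In the penalized min-sum problem of Hassin and Or [13], one chooses a cluster, pays the weights of the pairs inside it, and pays a penalty for each vertex outside it. With general weights they show that this is as hard to approximate as VERTEX COVER. With metric weights and penalties of bounded ratio they give a randomized polynomial-time approximation scheme (PTAS). We ask which objectives made of interaction costs and vertex penalties behave in the second way.

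Fix a label set $K=\{1,\dots,k\}$ and an arity $r$, with $k,r\ge2$. A *table* is a function $M:K^r\to\mathbb Q_{\ge0}$. Let $\Gamma$ be a fixed finite family of tables, closed under permuting the arguments. An instance of PMS($\Gamma$) consists of

- a set $V$ of $n\ge r$ vertices;
- a table $M_T\in\Gamma$ and a rational weight $w_T\ge0$ for every $r$-subset $T\subseteq V$, whose elements are taken in some order;
- a rational penalty $p_v(a)\ge0$ for every $v\in V$ and $a\in K$.

The task is to find $\sigma:V\to K$ minimizing
$$F(\sigma)=\sum_T w_TM_T(\sigma_T)+\sum_v p_v(\sigma_v).$$
The instance is *complete* if all weights are 1. It is *metric* if $r=2$ and $w$ satisfies the triangle inequality, with zero distances allowed. Large penalties can be used to forbid labels at a vertex.

A *rectangle* is a set of four points of $K^r$, obtained by letting one argument range over two labels $a,a'$, letting another range over two labels $b,b'$, and fixing the rest. Omitting the fixed arguments, the *mixed difference* of $M$ on the rectangle is
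$$M(a,b)+M(a',b')-M(a,b')-M(a',b).$$
We say that $M$ is *additive* on the rectangle if this number is zero, and that $M$ *vanishes* on it if all four entries are zero.

**Definition 1.1** *$\Gamma$ is* rectangle-free *if none of its tables vanishes on a rectangle. It is* coherent *if, whenever one of its tables vanishes on a rectangle, all its tables are additive on that rectangle.*

Every rectangle-free family is coherent, and so is every family consisting of one table.

### 1.2 Related work

Arora, Karger and Karpinski [3] gave schemes with additive error $\epsilon n^r$ for dense problems. This does not suffice for minimization, where the optimum can be much smaller. Multiplicative schemes were found by Bazgan, Fernandez de la Vega and Karpinski [6], and by Giotis and Guruswami [11] for correlation clustering with a fixed number of clusters. Karpinski and Schudy [16] gave a linear-time scheme for everywhere-dense instances of *fragile* constraints, whose tables never vanish at two points that differ in exactly one argument. Schemes for binary low-rank approximation are due to Ban et al. [5] and Fomin et al. [10].

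Anand, Lee and Sharma [2] began a systematic study of minimization on complete instances, and gave a constant-factor approximation for MIN-2-SAT. Anand, Lee, Mazzali and Sharma [1] gave a polylogarithmic approximation in quasi-polynomial time for MIN-NAE-3-SAT. Neither constraint is fragile, and these are the best guarantees known to us.

For metric weights, Fernandez de la Vega, Karpinski, Kenyon and Rabani [9] gave a PTAS for min-sum clustering with a fixed number of clusters. A fixed-parameter sublinear-time scheme was recently given by Karthik, Lee, Rabani, Schwiegelshohn and Zhou [17]. Avdiukhin, Chatziafratis, Makarychev and Yaroslavtsev [4] gave a PTAS for weighted metric clustering, which has one table and no penalties. For min-sum clustering with penalties and a fixed number of clusters, [13] gives a 2-approximation. Exact solvability on arbitrary instances with arbitrary penalties was classified by Kolmogorov and Živný [19], also in terms of pairs of labels.

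We use several known tools: exhaustive sampling followed by a linear program [3], the hybrid argument of Goldreich, Goldwasser and Ron [12], importance sampling in a metric [8], and the sampling of many sets by their first elements in one random order [7, 15].

### 1.3 Our contribution

Both of our algorithms are deterministic and allow arbitrary penalties.

- If $\Gamma$ is rectangle-free, then complete PMS($\Gamma$) has a PTAS (Theorem 3.4).
- If $r=2$ and $\Gamma$ is coherent, then metric PMS($\Gamma$) has a PTAS (Theorem 4.6). The same holds for fixed powers of a metric.

We prove converses under symmetry assumptions. Call $\Gamma$ *closed under relabeling* if it is closed under permuting the labels of any one argument. For Boolean constraints this means that negated literals are allowed. Call $\Gamma$ *two-sided* if, whenever a table has a nonzero mixed difference on a rectangle, another table has one of the opposite sign there. Closure under relabeling implies this, and so does closure under complementation $M\mapsto c-M$.

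Assuming P $\ne$ NP, coherence is equivalent to the existence of a PTAS for complete instances of families closed under relabeling (Corollary 3.5), and for metric instances of two-sided families (Corollary 4.7). For $r=k=2$ we classify all families. Some assumption is needed for the equivalence, since minimum cut is not coherent and is easy.

The algorithms have the following special cases.

1. MIN-2-SAT and MIN-NAE-3-SAT have a PTAS on complete instances. A 2-clause is violated at one point of its only rectangle. A not-all-equal clause can still be violated after any one literal is fixed. MIN-2-SAT also has a PTAS with metric weights.
2. Metric min-sum clustering with a fixed number of clusters and arbitrary penalties has a PTAS. It uses one table, with an all-zero row and column for the outliers.
3. Fitting a graph to a fixed block pattern has a PTAS, even with metric weights and penalties. Here $\Gamma=\{B,1-B\}$ for a symmetric 0/1 matrix $B$. If either table vanishes on a rectangle, both are constant on it. Taking $B$ to be the identity gives correlation clustering with $k$ clusters.

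The main new step is a way to obtain relevant samples for all vertices at once. Suppose that every vertex scans the same random order until it meets a vertex that constrains it. The vertex that waits longest determines the labels of everything it has passed. A single guess therefore reveals the sample of every vertex, however long the scanned prefix is.

Section 2 contains the hardness results. Section 3 treats complete instances, and Section 4 treats metric instances.

## 2 Hardness results

**Theorem 2.1** *Suppose that $\Gamma$ is not coherent. For some $\epsilon_0>0$, each of the following is NP-hard to approximate within $1+\epsilon_0$:*

1. *metric PMS($\Gamma$), if $r=2$ and $\Gamma$ is two-sided;*
2. *complete PMS($\Gamma$), if $\Gamma$ is closed under relabeling;*
3. *complete PMS($\Gamma$), if $r=k=2$ and some table has $M(1,1)+M(2,2)>M(1,2)+M(2,1)$.*

**Proof:** For some constant $c>0$, it is NP-hard to estimate the maximum cut of a graph $H=(U,E)$ to within $c|E|$ [14].

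1\. There is a rectangle on which a table $M^0$ vanishes, and on which tables $M^+$ and $M^-$ have positive and negative mixed difference. Let $V=U\cup E$, with distance 1 between the two parts and 0 inside each part. Restrict $U$ to the two row labels of the rectangle and $E$ to its two column labels, and write both as signs $\pm1$. For each edge $e=ij$, put $M^+$ on $(i,e)$ and $M^-$ on $(j,e)$. Put $M^0$ on all other pairs.

On the rectangle, a table is the sum of a constant, linear terms in the two signs, and a multiple of their product. Cancel the linear terms by penalties, adding constants to keep the penalties nonnegative. Up to a constant, $e$ now costs $s_e(Ps_i-Qs_j)$, where $P,Q>0$ are fixed. The minimum over $s_e$ is $-(P+Q)$ if $s_i\ne s_j$, and $-|P-Q|$ otherwise. The optimum is therefore
$$C_0-2\min\{P,Q\}\cdot\mathrm{maxcut}(H)$$
for a known $C_0=O(|E|)$. This proves part 1.

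2\. By closure, we may take the rectangle to be $\{1,2\}^2\times\{1\}^{r-2}$, and tables $M^0,M^+,M^-$ as above exist. Restrict the $n_0=|U|+|E|$ vertices of part 1 to $\{1,2\}$. Add $D=n_0^4$ dummy vertices restricted to label 1. In each $r$-set, list the original vertices first.

A set with at most one original vertex gets $M^0$ and costs nothing. A set with exactly two gets the table of that pair in part 1. Multiply the penalties of part 1 by $\binom D{r-2}$. This reproduces the objective of part 1, multiplied by $\binom D{r-2}$. The remaining sets get arbitrary tables. They exist only for $r\ge3$, and their total cost is $O(n_0^3D^{r-3})=o\big(\binom D{r-2}\big)$.

3\. Since $\Gamma$ is not coherent, it contains the zero table. Put $M$ on the edges of $H$ and the zero table on the other pairs, and cancel the linear terms. The optimum is a known quantity of order $O(|E|)$ minus a fixed positive multiple of $\mathrm{maxcut}(H)$. ∎

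## 3 PTAS for complete instances

The following conventions hold in this section and the next. We scale the objective so that every table entry lies in $\{0\}\cup[\delta,1]$, for a constant $\delta>0$. Constants in $O(\cdot)$ may depend on $\Gamma$, but not on $\epsilon$. We fix an optimal labeling $\sigma^*$, of value opt. We write $h_v^\sigma(a)$ for the sum of the terms of $F$ that involve $v$, when $v$ has label $a$ and all other vertices follow $\sigma$.

An object that depends on $\sigma^*$, and possibly on random choices, is *listable* if one can compute in polynomial time, without knowing $\sigma^*$, a list containing all its possible values. A constant number of listable objects are jointly listable, even if each depends on the earlier ones. To *guess* an object means to try its whole list. Our algorithms return the best labeling found over all guesses, so probability is needed only in the analysis.

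Let $q$ be a prime with $n\le q=O(n)$. *Clocks* are 5-wise independent variables $\xi_u$, $u\in V$, each uniform on $\{1/q,2/q,\dots,1\}$. Polynomials of degree at most 4 over $\mathbb F_q$ give such variables with $q^5$ outcomes, so clocks are listable.

Given a set $S\subseteq V$ with rates $s_u>0$, the *time* of $u$ is $\xi_u/s_u$. The *first* element of $S$ is the one of smallest time. To exclude ties, we multiply the $i$th clock by $1+i\iota$, for an infinitesimal $\iota>0$, whenever multiples of two clocks are compared. Write $s(S)=\sum_{u\in S}s_u$.

**Lemma 3.1**

1. *The probability that $u$ is first in $S$ is at most $68s_u/s(S)$.*
2. *Let $S'\subseteq S$ and $0<\theta\le1/(2s(S))$. The probability that the first element of $S$ lies in $S'$ and has time at most $\theta$ is between $(\theta s(S')-n/q)/2$ and $\theta s(S')$.*

**Proof:** For part 1, normalize $s(S)=1$. We may assume $s_u\le1/2$. For $x\ge4$, let $Y_x$ count the other elements whose time is less than $x$. Either $Y_x>0$ surely, or its mean satisfies $\mu\ge x/2-n/q\ge x/4\ge1$. In the latter case the fourth moment gives
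$$\Pr[Y_x=0\mid\xi_u]\le\frac{\mu+3\mu^2}{\mu^4}\le\frac{64}{x^2}.$$
If $u$ is first and its time lies in $(x,2x]$, then $Y_x=0$. Summing over $x=4,8,16,\dots$, the probability is at most $4s_u+\sum_x2xs_u\cdot64/x^2=68s_u$.

In part 2 the upper bound is a union bound. For the lower bound, $u$ has time at most $\theta$ with probability at least $\theta s_u-1/q$. Given this, by pairwise independence, no other element does with probability at least $1-\theta s(S)\ge1/2$. Sum these disjoint events over $u\in S'$. ∎

For the rest of this section the instance is complete and $\Gamma$ is rectangle-free. Let $N=n^{r-2}$. A pair of vertices lies in at most $N$ sets of size $r$, and a vertex lies in at most $N$ sets of size $r-1$. If $\sigma$ and $\tau$ differ on at most $j$ vertices, then
$$\Big|F(\tau)-F(\sigma)-\sum_v\big(h^\sigma_v(\tau_v)-h^\sigma_v(\sigma_v)\big)\Big|\le(r+1)\binom j2N.\tag{1}$$
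Indeed, only sets with at least two changed vertices contribute, and each contributes at most $r+1$.

The algorithm finds a labeling near $\sigma^*$, then finds a small set of vertices worth changing, and finally optimizes over that set.

**Lemma 3.2** *There is a listable labeling $\sigma$ such that $J=\{v:\sigma_v\ne\sigma_v^*\}$ satisfies $|J|^2N=O(\mathrm{opt})$, and $F(\sigma)=O(\mathrm{opt})$.*

**Proof:** Call an $r$-set *violated* if it has positive cost under $\sigma^*$. There are at most $\mathrm{opt}/\delta$ violated sets. By averaging, some $(r-2)$-set $S$ lies in only $\nu=O(\mathrm{opt}/N)$ of them. Guess $S$ and its optimal labels.

For distinct $u,v\notin S$, let $M_{uv}(a,b)$ be the cost of $S\cup\{u,v\}$ when $u$ and $v$ have labels $a$ and $b$. For $v\notin S$ and a pair of labels $t$, define
$$A_v^t=\{u\notin S\cup\{v\}: M_{uv}(\sigma^*_u,b)>0\text{ for some }b\in t\}.$$
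Since $\Gamma$ is rectangle-free, at most one row of $M_{uv}$ is zero on both columns of $t$. So if $u\notin A_v^t$, we can read $\sigma_u^*$ from $M_{uv}$. Let $s=\min_{v,t}|A_v^t|$. We construct two candidates.

For the first, guess a minimizing $(v,t)$ and the label $\sigma_v^*$, and read off the other labels. This makes at most $s$ errors.

For the second, assume $s\ge1$, and draw clocks with all rates equal to 1. The *witness* of $(v,t)$ is the first element of $A_v^t$. Guess the pair $(v^\circ,t^\circ)$ whose witness comes last, that witness, and the optimal labels of these two vertices. Every earlier vertex lies outside $A_{v^\circ}^{t^\circ}$, so its optimal label is now known. We can thus identify the witness of every pair $(v,t)$, together with its optimal label.

For each $(v,t)$ with witness $u$, discard at $v$ a label $b\in t$ with $M_{uv}(\sigma_u^*,b)>0$. At most one label survives at $v$. Give $v$ that label, or an arbitrary label if none survives. An error occurs only if $\sigma_v^*$ is discarded, and then some witness $u$ of $v$ makes $S\cup\{u,v\}$ violated. By Lemma 3.1, the expected number of errors is $O(\nu/s)$.

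One of the candidates therefore has $j=O(\sqrt\nu)$ errors, so $j^2N=O(\mathrm{opt})$. Call it $\sigma^0$, and guess $j$. Among the labelings within Hamming distance $j$ of $\sigma^0$, let $\sigma$ minimize $\sum_vh_v^{\sigma^0}(\sigma_v)$. It can be found by sorting. Since $\sigma^*$ is one of these labelings, (1) gives $F(\sigma)\le\mathrm{opt}+O(j^2N)$. Also $|J|\le2j$. ∎

If $J=\emptyset$ we are done. Otherwise $\mathrm{opt}>0$. Put $d=\sqrt{\mathrm{opt}/N}$, so that $|J|=O(d)$. Let $\eta>0$ be a constant whose reciprocal is an integer.

**Lemma 3.3** *There is a listable set $Z$ of size $O(d/\eta)$ such that the labeling $\tau$ that equals $\sigma^*$ on $Z$ and $\sigma$ elsewhere has $F(\tau)\le(1+O(\eta))\mathrm{opt}$.*

**Proof:** Let $\mathcal S$ be the family of $(r-1)$-sets that meet $J$. Then $|\mathcal S|\le|J|N$. For $S\in\mathcal S$ and $v\notin S$, let $y_v(S)$ be the largest cost of $S\cup\{v\}$ when $v$ has label $\sigma_v$ and each $u\in S$ has label $\sigma_u$ or $\sigma_u^*$. Put $y_v(S)=0$ for $v\in S$, and define
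$$\Lambda_v=h_v^\sigma(\sigma_v)+\sum_{S\in\mathcal S}y_v(S).$$
On an $r$-set with at most one vertex of $J$, every mixture of $\sigma$ and $\sigma^*$ equals one of the two. Hence
$$\sum_v\Lambda_v\le rF(\sigma)+r\big(F(\sigma)+\mathrm{opt}+|J|^2N\big)=O(\mathrm{opt}).$$

Estimate the sum in $\Lambda_v$ from $\eta^{-2}$ independent uniform members of $\mathcal S$, using the same sample for all $v$. The resulting estimates $\hat\Lambda_v$ are listable: guess $|\mathcal S|$, the sampled sets, and their optimal labels. They are nonnegative and unbiased, and $E|\hat\Lambda_v-\Lambda_v|\le\eta|J|N$.

Let $Z=\{v:\hat\Lambda_v\ge\eta dN\}$. It is one of at most $n+1$ threshold sets, so it is listable. By Markov's inequality, $E|Z|=O(d/\eta)$.

The labeling $\tau$ differs from $\sigma^*$ only on $J\setminus Z$. The terms of $F(\tau)$ that involve a vertex $v$ of this set sum to at most $\Lambda_v$. Therefore
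$$0\le F(\tau)-\mathrm{opt}\le\sum_{v\in J\setminus Z}\Lambda_v\le|J|\eta dN+\sum_{v\in J}|\hat\Lambda_v-\Lambda_v|.$$
The right side has expectation $O(\eta\,\mathrm{opt})$. By Markov's inequality again, some sample satisfies both claims. ∎

**Theorem 3.4** *If $\Gamma$ is rectangle-free, then complete PMS($\Gamma$) has a deterministic PTAS.*

**Proof:** Take $\sigma$, $Z$ and $\tau$ from the two lemmas. We know $\tau$ outside $Z$, and we apply the hybrid argument of [12] inside $Z$. Split $Z$ into at most $\eta^{-3}$ groups of size at most $\lceil\eta^3|Z|\rceil$. We overwrite $\tau$ with known labels, one group $I$ at a time.

For $v\in I$, the only unknown terms of $h_v^\tau(a)$ come from $(r-1)$-sets that meet $Z$, and there are at most $|Z|N$ such sets. Estimate their contribution from $\eta^{-6}$ uniform samples, whose current labels are guessed. A sampled set containing $v$ contributes zero. Each estimate has expected absolute error at most $\eta^3|Z|N$. For some sample, the errors over all $v\in I$ and $a\in K$ thus sum to at most $k|I|\eta^3|Z|N$.

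Give each $v\in I$ its label of smallest estimate. By (1), the cost increases by at most
$$k|I|\eta^3|Z|N+(r+1)\binom{|I|}2N=O(\eta^3|I||Z|N).$$
After the last group the whole labeling is known, and the total increase is $O(\eta^3|Z|^2N)=O(\eta\,\mathrm{opt})$. We have used a constant number of polynomial lists. Taking $\eta$ to be a small multiple of $\epsilon$ completes the proof. ∎

**Corollary 3.5** *Let $\Gamma$ be closed under relabeling, and assume P $\ne$ NP. Complete PMS($\Gamma$) has a PTAS if and only if $\Gamma$ is coherent. This happens exactly when $\Gamma$ is rectangle-free or all its tables are sums of unary functions.*

**Proof:** Suppose that $\Gamma$ is coherent and some table vanishes on a rectangle. By closure, every rectangle has a table that vanishes on it. All mixed differences are then zero, so every table is a sum of unary functions. Such a family is coherent, and is solved by optimizing each vertex separately. The other cases follow from Theorems 2.1 and 3.4. ∎

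## 4 PTAS for metric $w$ and arbitrary penalties

In this section $r=2$ and $\Gamma$ is coherent. We put $w_{vv}=0$ and assume only that, for a constant $\lambda\ge2$,
$$w_{uv}\le\lambda\max\{w_{uy},w_{yv}\}\qquad\text{for all }u,v,y\in V.\tag{2}$$
A metric satisfies (2) with $\lambda=2$, and its $j$th power satisfies it with $\lambda=\max\{2,2^j\}$. Constants may now also depend on $\lambda$.

We may assume that $w_{uv}>0$ for $u\ne v$. To see this, let $D$ be a common denominator of the terms of $F$, and add $\epsilon/(2Dn^2)$ to each such weight, where $\epsilon<1$. This preserves (2). A $(1+\epsilon)$-approximation for the new instance is a $(1+2\epsilon)$-approximation for the old one, also when the old optimum is zero.

In $M_{uv}(a,b)$, the first argument is the label of $u$. Write $h_v=h_v^{\sigma^*}$. Then
$$h_v(\sigma_v^*)=\min_ah_v(a),\qquad\sum_vh_v(\sigma_v^*)\le2\,\mathrm{opt}.\tag{3}$$

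The method of Section 3 does not apply here, because a coherent instance can have exponentially many optimal labelings that are far apart. Instead we estimate the differences $h_v(b)-h_v(b')$ and linearize the objective.

A sample of constant size gives bad estimates at a small fraction of the vertices. This is too costly when those vertices pay almost nothing in the optimum. We therefore also construct *flags*, which mark a label as expensive with probability at most proportional to its true cost. The flags determine where the estimates are used. Figure 1 gives the algorithm.

> **Algorithm ML**
>
> **input** An instance satisfying (2), and $\epsilon>0$.
>
> **for** every choice of
>
> - scales $\hat W$ and estimates $\hat D$, for every pair of labels (Lemma 4.1),
> - a base labeling $\rho$ (Lemma 4.4),
> - label sets $L_v$ (Lemma 4.5),
>
> solve the linear program (9). If it is feasible, round its solution one vertex at a time without increasing $F$.
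>
> **return** the best labeling found.

Figure 1: Algorithm ML

### 4.1 Estimates for a pair of labels

Fix a pair of labels $t=\{b,b'\}$. Call $a$ and $a'$ *equivalent* if
$$M(a,b)-M(a,b')=M(a',b)-M(a',b')\quad\text{for all }M\in\Gamma.$$
For a class $\alpha$, put $M(\alpha,b)=\min_{a\in\alpha}M(a,b)$, and similarly for $b'$. The same member of $\alpha$ attains both minima. Let $\alpha_u$ be the class of $\sigma_u^*$, and for either label of $t$ define
$$G_v(b)=\sum_{u\ne v}w_{uv}M_{uv}(\alpha_u,b).$$
Then
$$p_v(b)+G_v(b)\le h_v(b),\qquad h_v(b)-h_v(b')=p_v(b)-p_v(b')+G_v(b)-G_v(b').\tag{4}$$

A class $\alpha$ is *free* for $(u,v)$ if $M_{uv}(\alpha,b)=M_{uv}(\alpha,b')=0$. At most one class is free. Otherwise $M_{uv}$ would vanish on $\{a,a'\}\times t$ for two inequivalent labels, contrary to coherence. This is our only use of coherence.

Let $\phi_v(u)$ be the free class, or an arbitrary class if none is free. Define
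$$A_v=\{u\ne v:\alpha_u\text{ is not free for }(u,v)\},\qquad W_v=\sum_{u\in A_v}w_{uv}.$$
Thus $\phi_v(u)=\alpha_u$ for $u\notin A_v\cup\{v\}$, and
$$\max\{G_v(b),G_v(b')\}\le W_v,\qquad G_v(b)+G_v(b')\ge\delta W_v.\tag{5}$$
Guess a vertex $z$ minimizing $W_z$, and write $\|u\|=w_{uz}$.

**Lemma 4.1** *There is a listable, nonrandom vector $\hat W$ with $W_v\le\hat W_v\le9\lambda^2W_v$ for all $v$. For every constant $m$ there is a listable random vector $\hat D$ such that, for all $v$,*
$$E\big|\hat D_v-(G_v(b)-G_v(b'))\big|\le8\lambda^2W_v/\sqrt m.$$

**Proof:** If $W_z=0$, then $\phi_z$ and a guess of $\alpha_z$ give all the classes, and we compute everything exactly.

Otherwise, guess $z'\ne z$ minimizing $W_{z'}/\|z'\|$. Guess the numbers $P\le P'$ obtained by rounding $W_z$ and $W_{z'}$ down to powers of 2. Define
$$f(u)=\max\Big\{\frac{\|u\|}P,\frac{w_{uz'}}{P'}\Big\},\qquad E_v=\max\Big\{P,\frac{\|v\|P'}{\|z'\|}\Big\}.$$
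The choice of $z$ and $z'$ gives $E_v\le W_v$. Clearly $\|u\|\le f(u)E_v$. By (2), $\|z'\|\le\lambda f(u)P'$, and so $\|v\|\le\lambda f(u)E_v$. A second use of (2) gives
$$w_{uv}\le\lambda^2f(u)E_v\qquad\text{for all }u,v.\tag{6}$$

Let $\bar\alpha_u$ be $\phi_z(u)$ if the first term attains the maximum in $f(u)$, and $\phi_{z'}(u)$ otherwise. The set $Q=\{u:\bar\alpha_u\ne\alpha_u\}$ satisfies
$$\sum_{u\in Q}f(u)\le W_z/P+W_{z'}/P'\le4.$$
Compute $W_v$ with $\bar\alpha$ in place of $\alpha$. By (6), the result is off by at most $4\lambda^2E_v$. Adding $4\lambda^2E_v$ gives the required $\hat W_v$.

Now compute $G_v(b)-G_v(b')$ with $\bar\alpha$. The result needs a correction of absolute value at most $2w_{uv}$ for each $u\in Q$. Choose $u\in Q$ with probability $f(u)/4$, and choose nothing with the remaining probability. Divide the correction of the chosen vertex by its probability, and use zero if nothing was chosen. This is an unbiased estimate of the total correction, and by (6) its absolute value is at most $8\lambda^2W_v$.

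Average $m$ independent trials, common to all $v$, to obtain $\hat D_v$. The vector is determined by the chosen vertices and their classes, so it is listable. ∎

### 4.2 Witnesses and flags

We want to give each $v$ a random element of $A_v$, roughly in proportion to $w_{uv}$. We use the rates
$$s_{uv}=\max\{\|u\|,\|v\|\},$$
which are comparable to $w_{uv}$ except near $v$. Define
$$B_\mu(v)=\{u:w_{uv}\le\mu s_{uv}\}.$$
Then $v\in B_\mu(v)$, and $u\in B_\mu(v)$ if and only if $v\in B_\mu(u)$. For $\mu<1/\lambda$,
$$u\in B_\mu(v)\ \Rightarrow\ \|v\|\le\lambda\|u\|,\qquad\quad u,v\in B_\mu(y)\ \Rightarrow\ u\in B_{\lambda^2\mu}(v).\tag{7}$$
For the first implication, $\|v\|>\lambda\|u\|$ would give $\|v\|\le\lambda\max\{\|u\|,\mu\|v\|\}<\|v\|$. For the second, the first gives $w_{uy}\le\mu\lambda\|u\|$ and $w_{vy}\le\mu\lambda\|v\|$, and we apply (2).

Set
$$\kappa=\frac\delta{144\lambda^2},\qquad\beta=\frac\kappa{2\lambda},\qquad\gamma=\frac\beta{\lambda^6}.$$
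Given clocks and an excluded set $X_v\ni v$, the *witness* of $v$ is the first element of $A_v\setminus X_v$ under the rates $s_{uv}$, if this set is nonempty. Let $T_v$ be its time. In any group of vertices, consider those that have witnesses. The two *leaders* of the group are one of them maximizing $T_v$ and one maximizing $T_v\|v\|$. They may coincide.

Witnesses are chosen in two rounds.

1. Draw clocks, and use $X_v=B_\gamma(v)$ for every $v$. If no vertex has a witness, stop. Otherwise let $y_1,y_2$ be the leaders of $V$, and put
$$U_1=B_{\lambda^2\gamma}(y_1),\qquad U_2=B_{\lambda^2\gamma}(y_2)\setminus U_1,\qquad U_0=V\setminus(U_1\cup U_2).$$
The vertices of $U_0$ keep the outcome of this round.
2. Draw independent clocks. For $i=1,2$, each $v\in U_i$ starts again with $X_v=B_{\lambda^4\gamma}(y_i)$.

By (7), in both rounds
$$B_\gamma(v)\subseteq X_v\subseteq B_\beta(v).\tag{8}$$

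**Lemma 4.2** *The final witnesses of all vertices, with their classes and times, are jointly listable.*

**Proof:** Guess the clocks. Suppose we also guess a leader $y$, its witness, and the class of that witness. Every $u\notin X_y$ with $\xi_u<T_ys_{uy}$ lies outside $A_y$, so its class is $\phi_y(u)$. Equality holds only for the witness. We therefore know the class of every $u\notin X_y$ with $\xi_u\le T_ys_{uy}$. Say that $y$ *reveals* these vertices.

Let $u$ be the witness of a member $v$ of some group. We claim that $\xi_u\le T_ys_{uy}$ for one of the group's leaders $y$.

- If $\|u\|\ge\|v\|$, then $\xi_u=T_v\|u\|\le T_y\|u\|$ for the first leader.
- Otherwise $\xi_u=T_v\|v\|\le T_y\|y\|$ for the second leader.

Hence that leader reveals $u$, unless $u\in X_y$.

In the second round all members of $U_i$ share one excluded set. So the leaders of $U_i$ reveal all witnesses of that group.

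For the first round, apply the claim both to $V$ and to $U_0$. The witness $u$ of a vertex of $U_0$ satisfies the inequality for some $y\in\{y_1,y_2\}$ and for some leader $y'$ of $U_0$. Since $y'\notin B_{\lambda^2\gamma}(y)$, (7) shows that $B_\gamma(y)$ and $B_\gamma(y')$ are disjoint. So $y$ or $y'$ reveals $u$.

Thus at most eight leaders reveal all final witnesses, and every revealed class is correct. We recover the witness of $v$ as the first revealed element of $A_v\setminus X_v$. If there is no such element, $v$ has no witness. ∎

**Lemma 4.3** *There are constants $C_1\ge1$ and $c_1>0$, and a listable random choice of flagged labels of $t$ at all vertices, such that for every $v$ and every $b\in t$:*

1. *at least one label of $t$ is always flagged at $v$;*
2. *$\hat W_v\Pr[b\text{ is flagged at }v]\le C_1G_v(b)$;*
3. *if $G_v(b)\ge\delta W_v/4$, then $\Pr[b\text{ is flagged at }v]\ge c_1$.*

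**Proof:** If $\hat W_v=0$, flag both labels. Assume from now on that $\hat W_v>0$.

Let $G'_v(b)$ be the part of $G_v(b)$ contributed by $B_\beta(v)\setminus\{v\}$. By (7), every $u$ in this set satisfies $u\ne z$ and $w_{uv}\le\beta\lambda\|u\|$. Estimate $G'_v(b)$ by using $\phi_z(u)$ in place of $\alpha_u$. Only vertices of $A_z$ cause an error, so the error is at most $\beta\lambda W_z\le\kappa W_v/2$.

Flag $b$ *directly* if this estimate is at least $\kappa\hat W_v$. In that case $G_v(b)\ge\kappa\hat W_v/2$, so parts 2 and 3 hold for $b$. If $b$ is not flagged directly, then
$$G'_v(b)\le2\kappa\hat W_v\le\delta W_v/8.$$

Put $\theta=\gamma/(2\hat W_v)$. *Accept* the final witness $u$ of $v$ if $T_v\le\theta$, or if neither label was flagged directly. If $u$ is accepted, flag each $b\in t$ with $M_{uv}(\alpha_u,b)>0$. There is at least one such label, because $u\in A_v$. The flags are listable by Lemma 4.2.

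Consider either round. In the second, condition on the outcome of the first. Let $S=A_v\setminus X_v$ and $S_b=\{u\in S:M_{uv}(\alpha_u,b)>0\}$. By (2) and (8), $\gamma s_{uv}\le w_{uv}\le\lambda s_{uv}$ on $S$. Hence
$$\theta s(S)\le\frac12,\qquad s(S_b)\le\frac{G_v(b)}{\delta\gamma}.$$

Suppose that neither label was flagged directly. Then $A_v\cap B_\beta(v)$ contributes at most $(G'_v(b)+G'_v(b'))/\delta\le W_v/4$ to $W_v$. So $s(S)\ge3W_v/(4\lambda)$, and a witness exists. This proves part 1. By Lemma 3.1(1), the witness lies in $S_b$ with probability $O(G_v(b)/\hat W_v)$.

If some label was flagged directly, the round gives a witness in $S_b$ of time at most $\theta$ with probability at most $\theta s(S_b)=O(G_v(b)/\hat W_v)$. In both cases, adding the bounds for the two rounds proves part 2.

For part 3, let $b$ not be flagged directly. The vertices outside $B_\beta(v)$ contribute at least $\delta W_v/8$ to $G_v(b)$. Therefore $s(S_b)\ge\delta W_v/(8\lambda)$, and
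$$\theta s(S_b)\ge\frac{\gamma\delta}{144\lambda^3}=:4c.$$
Take $q\ge n/(2c)$. By Lemma 3.1(2), the round gives a witness in $S_b$ of time at most $\theta$ with probability at least $c$. If the first round succeeds, $v$ either keeps that witness or succeeds again with conditional probability at least $c$. So $c_1=c^2$ suffices. ∎

### 4.3 The linear program

We now make these constructions for every pair of labels $t$, with independent randomness. A superscript indicates the pair.

**Lemma 4.4** *There is a listable random labeling $\rho$ with $E\sum_vh_v(\rho_v)=O(\mathrm{opt})$.*

**Proof:** Give the label $b\in t$ the score
$$\pi_v^t(b)=p_v(b)+\hat W_v^t\cdot\mathbf 1[b\text{ is flagged at }v\text{ for }t].$$
By (4) and Lemma 4.3(2), $E\pi_v^t(b)\le C_1h_v(b)$. In a contest between the two labels of $t$, let the smaller score win, with ties broken arbitrarily. If $b$ beats $b'$, then (4), (5) and Lemma 4.3(1) give
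$$h_v(b)-h_v(b')\le p_v(b)+\hat W_v^t\le\pi_v^t(b)+\pi_v^t(b')\le2\pi_v^t(b').$$
So for either contestant $a$, the expected value of $h_v$ at the winner is at most $(1+2C_1)h_v(a)$.

Start with label 1, and for $j=2,\dots,k$ let the current winner meet label $j$. Let $\rho_v$ be the last winner. The flags for pairs whose larger label is $j$ are independent of all earlier contests. Applying the bound from the first contest of $\sigma_v^*$ onward gives
$$Eh_v(\rho_v)\le(1+2C_1)^kh_v(\sigma_v^*).$$
Now sum over $v$ and use (3). ∎

The labeling $\rho$ need not have small cost. It is only the point about which we expand $F$.

**Lemma 4.5** *Fix $\rho$ and a constant integer $\ell\ge1$. There are jointly listable random sets $L_v\subseteq K\setminus\{\rho_v\}$ such that, for $a\ne\rho_v$ and $t=\{a,\rho_v\}$:*

1. *$\hat W_v^t\Pr[a\in L_v]\le(1/\kappa+\ell C_1)\,h_v(\rho_v)$;*
2. *if $a=\sigma_v^*$, then $\hat W_v^t\Pr[a\notin L_v]\le(18\lambda^2/\delta)(1-c_1)^\ell\,h_v(\rho_v)$.*

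**Proof:** Draw $\ell$ fresh independent copies of the flags. Put $a$ in $L_v$ if $p_v(\rho_v)\ge\kappa\hat W_v^t$, or if $\rho_v$ is flagged at $v$ for $t$ in some copy. Part 1 follows from (4) and Lemma 4.3(2).

Let $a=\sigma_v^*$. By (3) and (4), $p_v(\rho_v)+G_v^t(\rho_v)\ge G_v^t(a)$. Together with (5), this gives
$$\delta W_v^t\le p_v(\rho_v)+2G_v^t(\rho_v)\le2h_v(\rho_v).$$
If $G_v^t(\rho_v)<\delta W_v^t/4$, then $p_v(\rho_v)\ge\delta W_v^t/2\ge\kappa\hat W_v^t$, and $a\in L_v$ surely. Otherwise Lemma 4.3(3) gives $\Pr[a\notin L_v]\le(1-c_1)^\ell$. Finally, $\hat W_v^t\le9\lambda^2W_v^t\le18\lambda^2h_v(\rho_v)/\delta$. ∎

A *fractional labeling* is a vector $x\ge0$ with $\sum_ax_{va}=1$ for every $v$. Let $F(x)$ and $h_v^x(a)$ be the expectations when the vertices draw their labels independently from $x$. The function
$$g_{va}(x)=h_v^x(a)-h_v^x(\rho_v)$$
is affine in $x$. Since $F$ is quadratic, with partial derivatives $h_v^x(a)$,
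$$F(x)=F(\rho)+\frac12\sum_v\sum_{a\ne\rho_v}x_{va}\big(g_{va}(\rho)+g_{va}(x)\big).$$

For $t=\{a,\rho_v\}$, let $\hat D_{va}$ be the estimate of $G_v^t(a)-G_v^t(\rho_v)$ from Lemma 4.1, drawn independently of all flags. Define
$$e_{va}=p_v(a)-p_v(\rho_v)+\begin{cases}\hat D_{va}&\text{if }a\in L_v,\\ \hat W_v^t&\text{if }a\notin L_v.\end{cases}$$
The linear program ranges over fractional labelings $x$ and slack variables $\zeta$:
$$\begin{array}{lll}
\text{Minimize}&\displaystyle\Phi(x,\zeta)=F(\rho)+\frac12\sum_v\sum_{a\ne\rho_v}\Big(x_{va}\big(g_{va}(\rho)+e_{va}\big)+\zeta_{va}\Big)&\\[2mm]
&g_{va}(x)\le e_{va}+\zeta_{va},\qquad\zeta_{va}\ge0&\forall v,\ a\ne\rho_v,\\[1mm]
&\zeta_{va}=0&\forall v,\ a\notin L_v\cup\{\rho_v\}.
\end{array}\tag{9}$$

**Theorem 4.6** *Let $\Gamma$ be a coherent family of arity two, and let $\lambda$ be fixed. Algorithm ML is a deterministic PTAS for the instances of PMS($\Gamma$) that satisfy (2), and in particular for metric instances.*

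**Proof:** Every feasible solution of (9) satisfies $x_{va}g_{va}(x)\le x_{va}e_{va}+\zeta_{va}$. Hence $F(x)\le\Phi(x,\zeta)$. The function $F$ is affine in the variables of any one vertex, so $x$ can be rounded one vertex at a time without increasing $F$. It remains to show that (9) has value at most $(1+\epsilon)\mathrm{opt}$ for some guess.

Take $x=\sigma^*$ and $\zeta_{va}=\max\{0,g_{va}(\sigma^*)-e_{va}\}$. For $a\notin L_v\cup\{\rho_v\}$, (4) and (5) give
$$0\le e_{va}-g_{va}(\sigma^*)\le2\hat W_v^{\{a,\rho_v\}},$$
so this solution is feasible. Comparing $\Phi$ with $F$ term by term,
$$\Phi(\sigma^*,\zeta)-\mathrm{opt}\le\frac12\sum_v\sum_{a\in L_v}\big|e_{va}-g_{va}(\sigma^*)\big|+\sum_{v:\ \sigma_v^*\notin L_v\cup\{\rho_v\}}\hat W_v^{\{\sigma_v^*,\rho_v\}}.$$

Condition on $\rho$. The estimates $\hat D$ are independent of the sets $L_v$. By Lemmas 4.1 and 4.5, the expectation of the right side is at most
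$$O\Big(\frac\ell{\sqrt m}+(1-c_1)^\ell\Big)\sum_vh_v(\rho_v).$$
Now average over $\rho$ and use Lemma 4.4. For suitable $\ell=O(\log(2/\epsilon))$ and $m=O(\ell^2/\epsilon^2)$, the expectation is at most $\epsilon\,\mathrm{opt}$.

Some outcome attains this bound. All the objects used are jointly listable, so Algorithm ML tries that outcome, and it runs in polynomial time for fixed $\epsilon$. ∎

**Corollary 4.7** *Let $r=2$, and assume P $\ne$ NP.*

1. *If $\Gamma$ is two-sided, then metric PMS($\Gamma$) has a PTAS if and only if $\Gamma$ is coherent.*
2. *If $k=2$, then metric PMS($\Gamma$) has a PTAS if and only if $\Gamma$ does not contain the zero table, or every table satisfies $M(1,1)+M(2,2)\le M(1,2)+M(2,1)$. The same holds for complete PMS($\Gamma$).*

**Proof:** Part 1 combines Theorems 2.1(1) and 4.6. In part 2, a family without the zero table is coherent. If every table satisfies the inequality, the problem is solved exactly by a minimum cut [18]. In the remaining case Theorem 2.1(3) applies. Complete instances are metric, so the classification holds for both versions. ∎

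**Remark 4.8** The exponents in our running times depend on $\Gamma$ and $\epsilon$, so the schemes of [16, 17] are much faster where they apply. Our results do not cover constraints on the number of vertices that receive a label. The classification also remains open for families without the stated symmetries, when $k\ge3$ or $r\ge3$. Such a family can combine minimum-cut behavior on some rectangles with coherent behavior on others.
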